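# A SQUARE-ROOT-LOGARITHMIC LAW FOR THE ERROR FLOOR OF BYZANTINE-ROBUST FEDERATED BILEVEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under an upper-level Polyak–Łojasiewicz (PL) condition, first-order Lagrangian methods for Byzantine-robust bilevel learning converge to a residual floor that is divided by the PL constant $\mu$. We determine how far this floor can be lowered. Let at most $b=\delta n<n/2$ clients be Byzantine, let each honest client's upper- and lower-level gradients lie within $\zeta_f,\zeta_g\le1$ of the honest averages, and fix the smoothness and lower-level strong-convexity constants. For $\zeta_g\le\delta\mu$, the dimension-free minimax function gap after $K$ oracle rounds is

$$\Theta\left(\frac{\delta^2\zeta_f^2}{\mu}+\delta\zeta_g+\frac{\delta\zeta_g}{\mu}\sqrt{\frac{\log(1/\delta)}{\log K}}\right)$$

for every $K$ between a polynomial threshold and $(1/\delta)^{cb}$. We also give the formula for all $\zeta_g\le1$. Thus the factor $1/\mu$ on the lower-level error can be removed, but only at exponential cost. The lower bound holds with exact derivatives of every order, and a fully first-order method with randomly drifting client weights attains it. For realizable hyperparameter optimization with a server-held validation loss of unbounded gradient, the same law gives a breakdown point that can lie far below $1/2$ despite bounded heterogeneity.

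## 1 INTRODUCTION

Federated bilevel optimization models tasks such as hyperparameter selection and representation learning over distributed data. When some clients are Byzantine, the target is defined by the unknown honest set $\mathcal H$:

$$\min_x\ \Phi(x):=f(x,y^\star(x)),\qquad y^\star(x)=\arg\min_y g(x,y),\qquad (f,g):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(f_i,g_i).\tag{1}$$

Anonymous (2026) proposed two single-loop Lagrangian methods for (1), `FOBFBL` and `FOBFBL-M`. When $\Phi$ is PL, their Theorem 4 bounds the limiting function gap by a multiple of $\kappa(\zeta_f^2+\lambda^2\zeta_g^2)+\lambda^{-2}$. Here $\lambda$ is the multiplier and $\kappa$ is the robustness coefficient of the aggregator. The hidden factor contains $1/\mu$; see their equations (254) and (265). Even with the best multiplier, the lower-level part of this bound has order at least $\sqrt\kappa\,\zeta_g/\mu$.

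Deciding whether this is necessary raises two difficulties. *First*, lower-level corruption affects values and gradients differently. An uncertainty of $\tau=\delta\zeta_g$ in $\nabla g$ can change $\nabla\Phi$ by $\sqrt\tau$, but it changes $\Phi$ by only $O(\tau)$. A pair of indistinguishable instances therefore cannot explain a gap of order $\tau/\mu$. *Second*, the server can recognize a point that improves $\Phi$ by more than a multiple of $\tau$, even when its hypergradient estimate is too inaccurate to find one. The attainable error depends on the cost of searching for such points.

We determine that cost up to constants in the exponent. Table 1 summarizes the outcome, and our contributions are as follows.

- We prove a lower bound for all randomized oracle algorithms. The hard hyperobjective is globally PL, but its descent direction encodes the Byzantine set (Theorem 1).
- We give a fully first-order method that matches this bound after polynomially many rounds. It rests on a dimension-free aggregation lemma: with probability at least $\delta^{8r^2}$, randomly drifting weights improve the average error bound by a factor of order $r$, over arbitrarily many adaptive queries (Theorems 2 and 3).
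- We observe that a bounded upper-level gradient and the PL condition force $\Phi$ to be constant whenever $f$ depends only on $y$, as in hyperparameter optimization. We drop the gradient bound for realizable, server-held validation losses and locate the resulting breakdown point (Theorem 4).

Table 1: Order of the function gap under Assumptions 1–6, for $\zeta_f=0$ and $\zeta_g\le\delta\mu$. The polynomial threshold $\Lambda^C$ is defined in Section 4.

| Result | Bound | Rounds | Function gap |
|---|---|---|---|
| `FOBFBL-M`, best $\lambda$ | Upper | $K\to\infty$ | at best $\sqrt\kappa\,\zeta_g/\mu$ |
| Theorem 3 | Upper and lower | $\Lambda^C\le K\le(1/\delta)^{cb}$ | $\delta\zeta_g\big(1+\mu^{-1}\sqrt{\log(1/\delta)/\log K}\big)$ |
| Theorem 3 | Upper and lower | $K\ge\max\{\Lambda^C,(1/\delta)^{Cb}\}$ | $\delta\zeta_g$ |

### 1.1 Related Work

**Byzantine error floors.** Single-level lower bounds usually compare two instances that differ in which clients are honest (Karimireddy et al., 2022; Allouah et al., 2023). Under the PL condition, robust gradient methods reach their floors in polynomially many rounds (Allouah et al., 2023; Ruan et al., 2026). With a clientwise dissimilarity bound, the optimal squared gradient norm has order $\delta^2\zeta^2$ (Murata et al., 2024). Our $\zeta_f$ term is this known effect. For bilevel problems, Li et al. (2026) give a heterogeneity lower bound that does not depend on the number of rounds, and Maralappanavar & Bharath (2025) analyze a penalty method with a PL lower level. Attack-free lower bounds, such as those of Pan & Yang (2026), measure the cost of stochastic noise. Ours needs no noise.

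**Sources of the techniques.** The narrow descent channel in our construction adapts an idea of Kornowski & Shamir (2021). Related gaps between information and oracle complexity occur in approximately convex optimization (Risteski & Li, 2016). Here the channel must be smooth and globally PL, and its entrance must stay hidden from exact honest oracles. Our tracking recursion is a finite-difference auxiliary recursion (Dagréou et al., 2022; Yang et al., 2023), and our screening step follows Alistarh et al. (2018) and Dorfman et al. (2024). The aggregation lemma combines the multiplicative-weights potential of Hardt & Rothblum (2010), random exponential tilts like those of Eldan (2013), and a Gaussian change of measure (Lehec, 2013). Kane et al. (2023) also maintain weights across adaptive mean estimates, for the purpose of filtering outliers. Our weights search among explanations that the reports cannot rule out.

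## 2 PRELIMINARIES

**Problem formulation.** There are $n\ge4$ clients and a known integer $1\le b<n/2$. We write $\delta=b/n$. The honest set is fixed and satisfies $|\mathcal H|\ge n-b$. In each *round*, the server broadcasts $(x,y,z)$. Every honest client returns stochastic gradients of $f_i$ and $g_i$ at $(x,y)$ and $(x,z)$. Byzantine reports may depend on the whole past and on the current honest reports.

The server may use randomness and unlimited computation. In particular, it can simulate `FOBFBL` and `FOBFBL-M`. Local steps or client-specific queries are covered by counting each queried point as a round.

**Definition 1 (Minimax function gap).** *Let $\mathcal E_K$ be the infimum of all $\varepsilon$ for which some $K$-round algorithm returns $\hat x$ with $\Phi(\hat x)-\Phi_*\le\varepsilon$ with probability at least $3/4$. This must hold in every dimension, for every instance satisfying Assumptions 1–6, and against every adversary. The parameters in these assumptions are known to the algorithm.*

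**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. For $r\ge1$, set

$$\tau:=\delta\zeta_g,\qquad \theta_r^2:=\min\Big\{\frac{\tau}{r},\frac{\delta^2}{r^2}\Big\},\qquad r_K^2:=1+\frac{\log K}{\log(1/\delta)}.\tag{2}$$

## 3 METHODOLOGY

### 3.1 Aggregation with Drifting Weights

An aggregation call receives reports $m_1,\dots,m_n$ and a radius $h>0$. The call is *valid* if every honest report lies within $h$ of the mean $\bar m_{\mathcal H}$ of the honest reports.

The server picks a report $o$ that has at least $n-b$ reports within distance $2h$. It sets $w_i=(m_i-o)/(4h)$ if this vector has norm at most one, and $w_i=0$ otherwise. For a probability vector $q$ on the clients, define

$$\mathcal A_q:=o+4h\big[\bar w+\beta(\bar w-w(q))\big],\qquad \bar w:=\frac1n\sum_iw_i,\quad w(q):=\sum_iq_iw_i,\quad\beta:=\frac b{n-b}.\tag{3}$$

If no such $o$ exists, the call returns zero. The vector $q$ acts as a guess of the Byzantine set, whose contribution is subtracted. Every guess gives error $O(\delta h)$ on a valid call (Lemma 2).

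For a sequence of $N$ calls, the *drifting rule* starts from uniform $q$. Put $\ell=\log(1/\delta)$, $M_0=\lceil r^2\ell\rceil$, and $\eta^2=\ell/(NM_0)$. After receiving the reports of a call, the server performs $M_0$ updates

$$q_i\leftarrow\frac{q_i\exp(\eta\langle w_i,\xi\rangle)}{\sum_jq_j\exp(\eta\langle w_j,\xi\rangle)},\qquad\xi\sim\mathcal N(0,I)\text{ drawn afresh}.\tag{4}$$

It answers with (3), using the average of the $M_0$ weight vectors held just before these updates. For this rule, set $\pi=\delta^{8r^2}$.

For very large budgets we use the *guessing rule*. It draws one uniformly random set $\mathcal S\subseteq[n]$ with $|\mathcal S|\ge n-b$ and answers all $N$ calls with

$$q_i^{\mathcal S}:=\frac1b-\frac{\mathbf 1\{i\in\mathcal S\}}{\beta|\mathcal S|}.\tag{5}$$

For this rule, set $\pi=\delta^{3b}$.

### 3.2 The Proposed Algorithm

Fix $r\ge1$ and put

$$s:=\theta_r+\delta\zeta_f,\qquad T:=\lceil\tau/s^2\rceil,\qquad\gamma:=Ts^2.$$

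The state is $(x,z,v)$ with $\|v\|\le2$, and the server queries $y=z+sv$. It forms

$$a_i=\nabla_yg_i(x,z),\qquad p_i=\nabla f_i(x,y)+s^{-1}\big[\nabla g_i(x,y)-\nabla g_i(x,z)\big].\tag{6}$$

In terms of the `FOBFBL` directions with $\lambda=1/s$, these are $a=h_z$ and $p=(h_x,h_y-\lambda h_z)$. The server aggregates them into $\hat a$ and $\hat p=(\hat p_x,\hat p_y)$ with radii

$$h_a=3\zeta_g,\qquad h_p=\zeta_f+14\min\{\zeta_g/s,1\}.$$

A *moving step* is

$$z\leftarrow z-\tfrac12\hat a,\qquad v\leftarrow\Pi\big(v-\tfrac12\hat p_y\big),\qquad x\leftarrow x-s\,\hat p_x/\|\hat p_x\|,\tag{7}$$

where $\Pi$ projects onto the ball of radius 2 and $0/0=0$. A *resting step* omits the update of $x$.

Two subroutines use (3) with uniform weights.

- **Settle$(x)$** runs $\lceil8\log((\Delta+4\|x\|)/\tau)\rceil$ resting steps from $z=v=0$, where $\Delta$ is the initialization bound in Assumption 5.
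- **Compare$(x,x')$** takes the settled pairs $(x,z)$ and $(x',z')$ and splits the segment between them into $T$ equal pieces. It returns the left Riemann sum for $f(x',z')-f(x,z)$, aggregating the gradients $\nabla f_i$ with radius $\zeta_f+2\zeta_gs^2$.

---
**Algorithm 1** Lagrangian descent with verified episodes

**Require:** $r\ge1$, a weight rule with its value $\pi$, and the constant $C_0$ of Lemma 8

1. Set $x\leftarrow0$.
2. **Repeat** for $\lceil32\Delta/(\tau\pi)\rceil$ episodes:
   - Set $x^0=x$ and run Settle$(x^0)$.
   - Restart the weight rule with $N=2T$. Take $T$ moving steps, obtaining $x^1,\dots,x^T$.
   - For each $t\in\{1,\dots,T\}$, run Settle$(x^t)$ and Compare$(x^0,x^t)$.
   - If some comparison returns at most $-(C_0+1)\gamma$, set $x$ to the corresponding $x^t$.
3. **Return** $\hat x=x$.
---

With noisy oracles, every query is repeated and averaged as specified in Appendix C.2.

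## 4 CONVERGENCE ANALYSIS

### 4.1 Assumptions

We use the assumptions of Anonymous (2026), with the regularity constants fixed numerically and the initialization bounded.

**Assumption 1 (Smoothness).** *For $i\in\mathcal H$, both $\nabla f_i$ and $\nabla g_i$ are 2-Lipschitz, and $\|\nabla_yf_i\|\le1$.*

**Assumption 2 (Strong convexity).** *For $i\in\mathcal H$, each $g_i(x,\cdot)$ is $\frac12$-strongly convex.*

**Assumption 3 (Noise).** *Given the past, each honest gradient report is unbiased and has mean-square error at most $\sigma^2$.*

**Assumption 4 (Dissimilarity).** *For $i\in\mathcal H$, we have $\|\nabla f_i-\nabla f\|\le\zeta_f$ and $\|\nabla g_i-\nabla g\|\le\zeta_g$ everywhere, with $\zeta_f\in[0,1]$ and $\zeta_g\in(0,1]$.*

**Assumption 5 (Second-order regularity and initialization).** *The average $g$ has a 1-Lipschitz Hessian. For some $\Delta\ge1$, we have $\|y^\star(0)\|\le\Delta$ and $\Phi(0)-\Phi_*\le\Delta$, where $\Phi_*=\inf\Phi$.*

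**Assumption 6 (Upper-level PL condition).** *For some $\mu\in[1/\Delta,1]$, we have $\frac12\|\nabla\Phi\|^2\ge\mu(\Phi-\Phi_*)$ everywhere.*

### 4.2 Convergence Results

Define

$$\mathcal F:=\frac{\delta^2\zeta_f^2}{\mu}+\min\Big\{\tau,\frac{\delta^2}{\mu}\Big\},\qquad\Lambda:=\frac{n\Delta(1+\sigma)}{\zeta_g}.$$

Proofs appear in Appendices B and C.

**Theorem 1 (Lower bound).** *For every $K\ge1$, we have $\mathcal E_K\ge c\mathcal F$. If $r_K^2\le b/52$, then*

$$\mathcal E_K\ge c\big(\mathcal F+\theta_{r_K}^2/\mu\big).$$

*The hard instances have exact oracles, quadratic $f_i$, $d_y=1$, and $d_x=O(r_K^2/\delta)$. The bounds remain valid if clients also return values and derivatives of every order at the queried points.*

**Theorem 2 (Guarantee without the PL condition).** *Suppose Assumptions 1–5 hold. For any $r\ge1$ and either weight rule, Algorithm 1 uses at most $(\Lambda r/\pi)^C$ rounds. With probability at least $3/4$, there is a point $x'$ such that*

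$$\|\nabla\Phi(x')\|\le Cs,\qquad\Phi(\hat x)\le\Phi(x')+C(\tau+s^2).\tag{8}$$

**Theorem 3 (Minimax function gap).** *Let $K\ge\Lambda^C$. If $r_K^2\le b/52$, then*

$$\mathcal E_K=\Theta\Bigg(\underbrace{\frac{\delta^2\zeta_f^2}{\mu}+\min\Big\{\delta\zeta_g,\frac{\delta^2}{\mu}\Big\}}_{\text{permanent floor}}+\underbrace{\frac1\mu\min\Big\{\frac{\delta\zeta_g}{r_K},\frac{\delta^2}{r_K^2}\Big\}}_{\text{search error}}\Bigg).\tag{9}$$

*The upper bound in (9) does not require $r_K^2\le b/52$. If $r_K^2\ge Cb$, then $\mathcal E_K=\Theta(\mathcal F)$.*

**Remark 1 (How far the Lagrangian floor can be improved).** Suppose $\zeta_g\le\delta\mu$. The first minimum in (9) then equals $\tau$. The second minimum selects its second entry only when $r_K\ge1/\mu$, and then both entries contribute at most $\tau$. This gives the formula in the abstract.

Suppose also that $\zeta_f=0$. At a constant Byzantine fraction, no algorithm with a polynomial budget in the range of (9) improves the order $\zeta_g/\mu$ by more than the square root of a logarithm. Access to Hessians does not help. Reaching a fixed large multiple of the permanent floor $\tau$ takes $(1/\delta)^{\Theta(\min\{b,\mu^{-2}\})}$ rounds, up to a factor polynomial in $\Lambda$.

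**Remark 2 (Hyperparameter optimization needs an unbounded gradient).** Suppose $f$ depends only on $y$ and Assumptions 1–6 hold. Lemma 1 gives $\|\nabla\Phi\|\le4$, so the PL inequality makes $\Phi$ bounded. Smoothness then gives $\|\nabla\Phi\|^2\le C(\sup\Phi-\Phi)$. Applying the PL inequality along a maximizing sequence yields $\sup\Phi=\Phi_*$. The argument works for any values of the regularity constants. We therefore remove the gradient bound for this application.

**Theorem 4 (Breakdown in hyperparameter optimization).** *Let every $f_i$ equal one nonnegative function $f(y)$ known to the server, and let $\Phi_*=0$. Suppose Assumptions 1–6 hold, except for the bound on $\nabla_yf_i$. Each conclusion below holds with probability at least $3/4$.*

*(a) If $K\ge\Lambda^C$ and $\theta_{r_K}^2\le c\mu$, some $K$-round algorithm achieves $\Phi(\hat x)\le C(\tau+\theta_{r_K}^2/\mu)$ on every instance.*

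*(b) If $r_K^2\le b/52$ and $\theta_{r_K}^2\ge C\mu$, every $K$-round algorithm has an instance with $\Phi(0)=\Delta$ on which $\Phi(\hat x)\ge\Delta/2$.*

*(c) If $K\ge\Lambda^C$ and $r_K^2\ge Cb$, some $K$-round algorithm achieves $\Phi(\hat x)\le C\tau$ on every instance.*

**Remark 3 (The breakdown point).** For $K\ge\Lambda^C$ and $r_K^2\le b/52$, the transition between (a) and (b) occurs at

$$\delta\asymp r_K\max\{\mu/\zeta_g,\sqrt\mu\}.$$

Below it, the final error is bounded by an absolute constant. Above it, a constant fraction of the initial error remains. Part (c) shows that the obstruction is the number of rounds: any honest majority suffices given exponentially many.

## 5 CONCLUSION

Under an upper-level PL condition, the Byzantine error consists of a permanent floor and a search error that decays only with the logarithm of the number of rounds. We determined both up to constants, apart from the window $b/52<r_K^2<Cb$ in which exhaustive search takes over. Algorithm 1 establishes tightness and is not intended as a practical method. We have not optimized its polynomial overhead or tracked the dependence on the lower-level condition number.

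## A TECHNICAL LEMMAS

**Lemma 1 (Standard regularity).** *Suppose Assumptions 1, 2, and 5 hold. At $(x,y^\star(x))$, put $H=\nabla^2_{yy}g$, $G=\nabla^2_{xy}g$, and $v^\star(x)=-H^{-1}\nabla_yf$. Then $y^\star$ is 4-Lipschitz, $\|v^\star\|\le2$, and $\nabla\Phi=\nabla_xf+Gv^\star$. Both $v^\star$ and $\nabla\Phi$ are $C$-Lipschitz.*

*Proof.* We have $\frac12I\preceq H\preceq2I$ and $\|G\|\le2$. The implicit function theorem gives $\nabla y^\star=-H^{-1}G^\top$, which yields the first three claims. As functions of $x$, the factors $H^{-1}$, $G$, and $\nabla_yf$ are bounded and $C$-Lipschitz, and $\nabla_xf$ is $C$-Lipschitz. The last claim follows. □

**Lemma 2 (Aggregation error).** *On a valid call, every probability vector $q$ satisfies*

$$\|\mathcal A_q-\bar m_{\mathcal H}\|\le8\delta h\,\|w(q)-w(q^{\mathcal H})\|\le16\delta h.$$

*Proof.* Any honest report qualifies as $o$. Since $n-b>b$, any qualifying $o$ lies within $2h$ of some honest report, and hence within $4h$ of all of them. Thus $\bar m_{\mathcal H}=o+4h\bar w_{\mathcal H}$.

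The entries of (5) lie in $[0,1/b]$ because $\beta|\mathcal S|\ge b$. They sum to $n/b-1/\beta=1$. Direct substitution gives $\bar w_{\mathcal H}=(1+\beta)\bar w-\beta w(q^{\mathcal H})$. Consequently,

$$\mathcal A_q-\bar m_{\mathcal H}=4h\beta\,[w(q^{\mathcal H})-w(q)].$$

Now use $\beta\le2\delta$ and $\|w_i\|\le1$. □

**Lemma 3 (Accurate episodes).** *Consider $N$ valid calls with radii at most $h$, whose inputs may depend on the entire past. Under either weight rule, the average norm of the $N$ aggregation errors is at most $32\delta h/r$ with probability at least $\pi$.*

*Proof.* The guessing rule chooses among at most $(e/\delta)^b\le\delta^{-3b}$ sets. By Lemma 2, its error is zero when $\mathcal S=\mathcal H$.

For the drifting rule, index the $M=NM_0$ weight updates by $j$. Let $q^j$ be the weights before update $j$, and let $w$ denote the normalized reports of the current call. Define

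$$e_j=w(q^{\mathcal H})-w(q^j),\qquad D_j=\mathrm{KL}(q^{\mathcal H}\|q^j).$$

Then $D_j\ge0$, and $D_1\le\log(n/b)=\ell$. By (4),

$$D_{j+1}-D_j=-\eta\langle e_j,\xi_j\rangle+\log\sum_iq_i^j\exp\big(\eta\langle w_i-w(q^j),\xi_j\rangle\big).$$

Let $\mathbb P$ be the law of the process, and put $\phi=r^2\ell/M\le1$. Define another law $\mathbb Q$ by drawing $\xi_j$ from $\mathcal N(\phi e_j/\eta,I)$ given the past. All other conditional distributions, including those of the reports, are unchanged.

Jensen's inequality and the Gaussian moment generating function give

$$\begin{aligned}\mathbb E_{\mathbb Q}[D_{j+1}-D_j\mid\text{past}]&\le-\phi\|e_j\|^2+2\eta^2+\log\sum_iq_i^je^{\phi\langle w_i-w(q^j),e_j\rangle}\\&\le-\phi\|e_j\|^2+2\eta^2+\tfrac12\phi^2\|e_j\|^2.\end{aligned}$$

The first line uses $\|w_i-w(q^j)\|\le2$. The second is Hoeffding's lemma, since $|\langle w_i,e_j\rangle|\le\|e_j\|$. Summing and using $M\eta^2=\ell$, we obtain

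$$\mathbb E_{\mathbb Q}\sum_j\|e_j\|^2\le\frac{6\ell}{\phi}=\frac{6M}{r^2}.$$

The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{\phi^2}{2\eta^2}\,\mathbb E_{\mathbb Q}\sum_j\|e_j\|^2\le3r^2\ell.$$

Let $\mathcal G$ be the event that $M^{-1}\sum_j\|e_j\|^2\le16/r^2$. Markov's inequality gives $\mathbb Q(\mathcal G)\ge1/2$. By data processing,

$$\mathbb Q(\mathcal G)\log\frac1{\mathbb P(\mathcal G)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2\le4r^2\ell.$$

Thus $\mathbb P(\mathcal G)\ge\delta^{8r^2}$. On $\mathcal G$, Lemma 2 and Cauchy–Schwarz bound the average error by $8\delta hM^{-1}\sum_j\|e_j\|\le32\delta h/r$. □

## B LOWER-BOUND ANALYSIS

### B.1 Auxiliary Lemmas

**Encoding the Byzantine set.** Let $P=\max\{4,\lceil n/b\rceil\}$, so that $1/\delta\le P\le2/\delta$ and $P\le n$. Fix an integer $1\le k\le n/P$. The upper variable lies in $(\mathbb R^P)^k$. In each block $l$, choose unit vectors $d_{l,1},\dots,d_{l,P}$ forming a regular simplex. They sum to zero and have negative pairwise inner products.

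Give each $d_{l,j}$ to a separate group of $n_0=\lfloor n/(Pk)\rfloor$ clients, and give the zero vector to all remaining clients. Write $d_i$ for the vector of client $i$.

For a word $\omega\in[P]^k$, declare the groups $(l,\omega_l)$ Byzantine. They contain $n_0k$ clients, and $b/4\le n/(2P)\le n_0k\le n/P\le b$. Since $\sum_id_i=0$,

$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}d_i=-\frac{\delta_1}{\sqrt k}u_\omega,\qquad u_\omega:=\frac1{\sqrt k}\sum_ld_{l,\omega_l},\qquad\delta_1:=\frac{n_0k}{n-n_0k}\in[\delta/4,2\delta].\tag{10}$$

The vector $u_\omega$ has unit norm.

**The lower-level objectives.** Fix a smooth function $\psi$ supported in $[-2,2]$ with $\psi(t)=t$ on $[-1,1]$. Let $\chi$ be the convolution of $\max\{t-0.91,0\}$ with a smooth symmetric probability density supported in $[-0.01,0.01]$. Then $0\le\chi'\le1$ and $\chi(t)\ge t-0.91$. Moreover, $\chi(t)=0$ for $t\le0.9$, and $\chi(t)=t-0.91$ for $t\ge0.92$.

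For parameters $\alpha,\rho>0$, put

$$\vartheta=\frac{\alpha\delta_1}{\sqrt k},\qquad R=\sqrt{\rho^2+\|x\|^2},\qquad t=t_\omega(x)=\frac{\langle u_\omega,x\rangle}{R}.$$

Every client, including each Byzantine client, answers exactly according to

$$g_i(x,y)=\frac{y^2}2-R\,\psi(y/R)\Big[\alpha\rho\frac{\langle d_i,x\rangle}{R}+\vartheta U(x)\Big].\tag{11}$$

We use either $U=0$ or the *channel* $U=0.03R-(R-\rho)\chi(t)$. In both cases, write $V=U-\rho t$.

**Lemma 4 (Admissibility).** *There is an absolute constant $c_0\in(0,1/3]$ such that $\|\nabla^2(\rho t)\|\le1/(c_0\rho)$ and the following holds. If*

$$\alpha\le c_0,\qquad\alpha\rho\le c_0\zeta_g,\qquad\vartheta\le c_0\rho,\tag{12}$$

*then (11) satisfies every lower-level requirement of Assumptions 1–5, and $y^\star(x)=\vartheta V(x)$.*

**Lemma 5 (Channel geometry).** *Take the channel with $\rho=\vartheta/c_0$.*

*(a) We have $\|\nabla V\|\ge1/250$ everywhere and $\inf V=-\infty$. Also, $V\ge-\rho$ on $\{t\le0.92\}$.*

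*(b) For $0<\nu\le10^{-4}c_0$, the function $F=\frac\nu2\|x\|^2+\vartheta V$ is PL with constant $\nu/125000$. On $\{t\le0.92\}$, it satisfies $F-\min F\ge10^{-3}\vartheta^2/\nu$.*

**Lemma 6 (Hiding the channel).** *Suppose $r_K^2\le b/52$, and set $k=\lceil25r_K^2\rceil$. Take the channel, with upper-level objectives that do not depend on $\omega$. For every $K$-round algorithm, some word $\omega$ satisfies $t_\omega(\hat x)<0.9$ with probability at least $3/4$. This holds for oracles of any order.*

### B.2 Proof of Theorem 1

All three families below have $\|\nabla\Phi(0)\|\le1$. The PL inequality then gives $\Phi(0)-\Phi_*\le1/\mu\le\Delta$, as required.

**Upper-level heterogeneity.** Take $k=1$, $g_i=y^2/2$, and $f_i=\frac\mu2\|x\|^2+\frac{\zeta_f}2\langle d_i,x\rangle$. The assumptions hold, and the reports do not depend on $\omega$. By (10), the minimizer is $\zeta_f\delta_1u_\omega/(2\mu)$. Distinct words satisfy $\|u_\omega-u_{\omega'}\|\ge\sqrt2$.

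Fix two distinct words. Every output has gap at least $\zeta_f^2\delta_1^2/(16\mu)$ for one of them. For one of the two words, this happens with probability at least $1/2$. Hence $\mathcal E_K\ge c\delta^2\zeta_f^2/\mu$.

**Permanent lower-level error.** Take $k=1$, $U=0$, and $f_i=\mu\|x\|^2+y$, with

$$\alpha=c_0\min\{1,\sqrt{\mu\zeta_g/\delta_1}\},\qquad\rho=\frac{\vartheta}{c_0\mu}.$$

Condition (12) holds, and again the reports do not depend on $\omega$. Lemma 4 gives $\Phi_\omega=\mu\|x\|^2-\vartheta\rho t_\omega$ and $\mu I\preceq\nabla^2\Phi_\omega\preceq3\mu I$. With $e=x/R$ and $\varsigma=\rho/R$,

$$\nabla\Phi_\omega=2\mu x-\vartheta\varsigma(I-ee^\top)u_\omega.$$

If $\|x\|\ge\rho$, this gradient has norm at least $\vartheta$. Otherwise $\varsigma^2\ge1/2$. Since $I-ee^\top\succeq\varsigma^2I$, the gradients for two distinct words then differ by at least $\sqrt2\vartheta\varsigma^3\ge\vartheta/2$.

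At every $x$, one of the two words therefore has gradient norm at least $\vartheta/4$. By $3\mu$-smoothness, its gap is at least $\vartheta^2/(96\mu)$. As above,

$$\mathcal E_K\ge\frac{\vartheta^2}{96\mu}\ge c\min\{\tau,\delta^2/\mu\}.\tag{13}$$

**Search error.** Take the channel with $k=\lceil25r_K^2\rceil$ and

$$\alpha=c_0\min\big\{1,(\zeta_g\sqrt k/\delta_1)^{1/2}\big\},\qquad\rho=\vartheta/c_0.\tag{14}$$

Then (12) holds, and

$$\vartheta^2=c_0^2\min\{\delta_1^2/k,\ \delta_1\zeta_g/\sqrt k\}\ge c\,\theta_{r_K}^2.\tag{15}$$

Put $\nu=125000\mu$. If $\nu>10^{-4}c_0$, then $\mu$ is bounded below by an absolute constant, and (13) already gives $\mathcal E_K\ge c\theta_{r_K}^2/\mu$.

Otherwise, take $f_i=\frac\nu2\|x\|^2+y$. Then $\Phi=F$ is PL with constant $\mu$. Lemmas 5 and 6 give $\mathcal E_K\ge10^{-3}\vartheta^2/\nu\ge c\theta_{r_K}^2/\mu$.

The largest of the three lower bounds is at least a third of their sum. Finally, $d_x=Pk=O(r_K^2/\delta)$. □

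### B.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 4.** All derivative norms below are operator norms, and the constants do not depend on the dimension. Differentiating $R^2=\rho^2+\|x\|^2$ gives $\|\nabla^jR^{\pm1}\|\le CR^{\pm1-j}$ for $0\le j\le3$.

The product rule gives $\|\nabla^j(\langle d,x\rangle/R)\|\le CR^{-j}$ for $\|d\|\le2$. The same bound holds for $y/R$ on $\{|y|\le2R\}$, which contains the support of $\psi(y/R)$. Since $\rho\le R$, the chain rule yields

$$\|\nabla^j[R\psi(y/R)]\|+\|\nabla^jU\|+\|\nabla^jV\|\le CR^{1-j},\qquad\|\nabla^2(\rho t)\|\le C/\rho.$$

By (10), the honest average is $g=y^2/2-\vartheta R\psi(y/R)V$. The term containing $U$ cancels in $g_i-g$. Using $\vartheta\le\alpha$, we obtain

$$\|\nabla^2(g_i-y^2/2)\|\le C\alpha,\qquad\|\nabla g_i-\nabla g\|\le C\alpha\rho,\qquad\|\nabla^3g\|\le C\vartheta/\rho.$$

For small $c_0$, condition (12) therefore gives the required smoothness, strong convexity, dissimilarity, and Hessian regularity. It also gives $|\vartheta V|<R$. On $\{|y|\le R\}$ we have $\partial_yg=y-\vartheta V$, so $y^\star=\vartheta V$. Finally, $|y^\star(0)|\le\vartheta\rho\le\alpha\rho\le1$. □

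**Proof of Lemma 5.** Write $u=u_\omega$, $e=x/R$, and $\varsigma=\rho/R$. Then $\|e\|^2=1-\varsigma^2$, $\nabla R=e$, and $\nabla t=(u-te)/R$. For $0\le\nu\le10^{-4}c_0$,

$$D:=\frac{\nabla F}{\vartheta}=Ae-B(u-te),\qquad A=0.03-\chi(t)+\frac{\nu R}{\vartheta},\qquad B=\varsigma+(1-\varsigma)\chi'(t)\ge\varsigma.$$

Suppose $t\le0.92$. Then $0\le\chi\le0.01$, so $A\ge0.02+\nu R/\vartheta$. We show that $\|D\|\ge A/5$ in three cases.

- Suppose $\varsigma\ge1/3$. Then $R\le3\rho$, so $A\le0.04$. We have $-\langle u,D\rangle=B(1-t^2)-At$. For $t\ge0$, this is at least $0.1536/3-0.04>0.01$. For $t<0$, it is at least $\varsigma^3\ge1/27$. Thus $\|D\|\ge A/4$.
- Suppose $\varsigma<1/3$ and $t\le0$. Then $\|D\|\ge\langle e,D\rangle=A\|e\|^2-Bt\varsigma^2\ge8A/9$.
- Suppose $\varsigma<1/3$ and $t>0$. The component of $D$ orthogonal to $u$ is $(A+Bt)(e-tu)$. Here $\|e-tu\|^2=1-\varsigma^2-t^2\ge0.1536-1/9>1/25$.

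Consequently,

$$\|\nabla F\|\ge(\vartheta+\nu R)/250\qquad\text{on }\{t\le0.92\}.\tag{16}$$

On the same set, $V\ge0.03R-\rho-0.01R\ge-\rho$.

Since $\chi(t)\ge t-0.91$, we have everywhere

$$V\le V_1:=0.94R-\langle u,x\rangle-0.91\rho,$$

with equality for $t\ge0.92$. The function $V_1$ is convex. It satisfies $\|\nabla V_1\|\ge0.06$ and $-\|x\|\le V_1\le2R$. For $z\ge0$, it also satisfies $V_1(zu)\le-0.06z+0.03\rho$. Together with (16) at $\nu=0$, these facts prove (a).

For (b), let $F_1=\frac\nu2\|x\|^2+\vartheta V_1$. Note that $\vartheta\rho\le10^{-4}\vartheta^2/\nu$. Evaluating at $x=0.06\vartheta u/\nu$ for the upper bound gives

$$-\frac{\vartheta^2}{2\nu}\le\min F_1\le-0.0017\frac{\vartheta^2}{\nu}.$$

On $\{t\le0.92\}$, we have $F\ge-10^{-4}\vartheta^2/\nu$. Elsewhere $F=F_1$, and $F\le F_1$ everywhere. Hence $\min F=\min F_1$, and the stated gap follows.

On the open set $\{t>0.92\}$, the PL inequality follows from the $\nu$-strong convexity of $F_1$. On its complement,

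$$F-\min F\le\frac\nu2R^2+2\vartheta R+\frac{\vartheta^2}{2\nu}\le\frac{(\vartheta+\nu R)^2}{\nu}.$$

Combining this with (16) gives the PL constant $\nu/125000$. □

**Proof of Lemma 6.** The choice of $k$ is allowed because $k\le26r_K^2\le b/2\le n/P$.

Fix $x$. If $t_\omega(x)\ge0.9$ and $t_{\omega'}(x)\ge0.9$, then $\|u_\omega+u_{\omega'}\|\ge1.8$, so $\langle u_\omega,u_{\omega'}\rangle\ge0.62$. Positions where the words differ contribute negatively to this inner product. The words must therefore agree in at least $0.62k$ positions. Thus the fraction of words with $t_\omega(x)\ge0.9$ is at most

$$2^kP^{-0.62k}\le P^{-0.12k}\le\delta^{3r_K^2}=(\delta/K)^3\le\frac1{8K}.$$

Replacing $\chi$ by zero in (11) gives reference objectives that do not depend on $\omega$. Fix the algorithm's randomness and run it on these objectives. This determines $K$ queried upper variables and one output.

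For at least $3/4$ of the words, all $K+1$ points satisfy $t_\omega<0.9$. For such a word, the true and reference objectives agree near every query, so the two runs coincide by induction. Averaging over the algorithm's randomness gives the required word. □

## C CONVERGENCE ANALYSIS OF ALGORITHM 1

### C.1 Auxiliary Lemmas

Throughout this subsection, Assumptions 1, 2, 4, and 5 hold. We also suppose that every honest gradient report has error at most $\epsilon_0:=\zeta_gs^2$. Appendix C.2 enforces this by averaging.

The definitions give

$$\tau/r\le s\le2\delta<1,\qquad\max\{\tau,s^2\}\le\gamma\le\tau+s^2.$$

Considering the two entries of the minimum in (2) shows that $\min\{\tau/s,\delta\}\le r\theta_r$. Therefore

$$\tau\le\delta h_p\le15rs,\qquad s\delta h_p\le15\gamma.\tag{17}$$

All aggregation calls are valid. The honest reports $a_i$ deviate from their mean by at most $\zeta_g+2\epsilon_0\le h_a$. The exact vectors $p_i$ deviate by at most $\zeta_f+\min\{2\zeta_g/s,8\}$, by Assumptions 1 and 4. Noise changes each $p_i$ by at most $3\zeta_gs$, so the radius $h_p$ suffices. The radius in Compare is $\zeta_f+2\epsilon_0$.

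At step $t$, let $E_t^a$ and $E_t^p$ be the distances of $\hat a$ and $\hat p$ from the exact honest means of (6). Put $E_t=E_t^a+E_t^p$. Lemma 2 gives, for any weights,

$$E_t^a\le50\tau,\qquad E_t\le C(\delta h_p+s).\tag{18}$$

Define the tracking errors $J_t=\|z^t-y^\star(x^t)\|$ and $I_t=\|v^t-v^\star(x^t)\|$.

**Lemma 7 (Tracking and descent).** *Every step satisfies*

$$J_{t+1}\le\tfrac34J_t+\tfrac12E_t^a+4\|x^{t+1}-x^t\|,\qquad I_{t+1}\le\tfrac34I_t+C(J_t+E_t+s).\tag{19}$$

*Every moving step also satisfies*

$$\Phi(x^{t+1})\le\Phi(x^t)-s\|\nabla\Phi(x^t)\|+Cs(I_t+J_t+E_t+s).\tag{20}$$

**Lemma 8 (Settling and comparison).** *Settle ends with $J\le C\tau$ and $I\le C(\delta h_p+s)$. There is an absolute constant $C_0$ such that, whenever $\|x-x'\|\le Ts$, Compare$(x,x')$ estimates $\Phi(x')-\Phi(x)$ within $C_0\gamma$.*

### C.2 Proof of Theorem 2

Call an episode *accurate* if the event of Lemma 3 holds for its $2T$ calls with $h=h_p$. In an accurate episode, (17) gives

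$$\sum_{t<T}E_t\le64T\delta h_p/r+4Ts\le CTs.$$

Summing (19) gives $\sum_{t<T}(I_t+J_t)\le C(I_0+J_0+Ts)$. Lemma 8 and (17) give $s(I_0+J_0)\le C\gamma$. Summing (20) therefore yields

$$s\sum_{t<T}\|\nabla\Phi(x^t)\|\le\Phi(x^0)-\Phi(x^T)+C\gamma.\tag{21}$$

By Lemma 8, every accepted candidate lowers $\Phi$ by at least $\gamma$, whether or not its episode is accurate. Thus $\Phi(x)$ never increases between episodes, and at most $\Delta/\tau$ episodes accept a candidate.

Each episode is accurate with conditional probability at least $\pi$. The number of accurate episodes therefore dominates a binomial variable with mean at least $32\Delta/\tau$. By Chebyshev's inequality, it exceeds $\Delta/\tau$ with probability at least $7/8$. In that case, some accurate episode accepts no candidate.

In this episode, Lemma 8 gives $\Phi(x^t)\ge\Phi(x^0)-(2C_0+1)\gamma$ for all $t\le T$. By (21) and $\gamma=Ts^2$, some $x'=x^t$ satisfies $\|\nabla\Phi(x')\|\le Cs$. Moreover, $\Phi(\hat x)\le\Phi(x^0)\le\Phi(x')+C\gamma$. This proves (8).

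**Rounds and noise.** We have $1/\tau\le\Lambda$, $1/s\le r\Lambda$, and $T\le2r^2\Lambda$. The norm of every upper iterate is at most the total number of moving steps. Hence the number of queries has a deterministic bound $K_1\le(\Lambda r/\pi)^C$.

Repeat each query $1+\lceil32nK_1\sigma^2/\epsilon_0^2\rceil$ times and average each client's reports. There are at most $4nK_1$ honest averages. By Chebyshev's inequality and a union bound, all have error at most $\epsilon_0$ with probability at least $7/8$.

Couple the run with one in which any larger honest error is replaced by zero. The preceding analysis applies to this modified run, and the two runs agree with probability at least $7/8$. The overall success probability is at least $3/4$, and the number of rounds is at most $(\Lambda r/\pi)^C$. □

### C.3 Proof of Theorem 3

The lower bounds are Theorem 1. Under Assumption 6, (8) gives

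$$\Phi(\hat x)-\Phi_*\le C\Big(\tau+\frac{\theta_r^2+\delta^2\zeta_f^2}{\mu}\Big).\tag{22}$$

Let $C_*$ be the exponent in Theorem 2. Since $r\le\delta^{-r^2}$, the drifting rule uses at most $(\Lambda\delta^{-9r^2})^{C_*}$ rounds. Choose

$$r^2=\frac{\log K}{18C_*\log(1/\delta)}.\tag{23}$$

For $K\ge\Lambda^{18C_*}$, we have $r\ge1$, and the method uses at most $K$ rounds. Also $r_K\le Cr$, so $\theta_r\le C\theta_{r_K}$. This proves the upper bound in (9) when $\tau\le\delta^2/\mu$.

If $r_K^2\ge Cb$, use the guessing rule with $r=1/\mu\le\Delta$. It needs at most $\Lambda^{2C_*}\delta^{-3C_*b}\le K$ rounds, and $\theta_r^2/\mu\le\tau$. Thus (22) is $O(\mathcal F)$ when $\tau\le\delta^2/\mu$.

It remains to attain $O(\delta^2/\mu)$ when $\tau>\delta^2/\mu$. Set $r=1$, run Settle$(0)$, and take $\lceil\Delta/s^2\rceil+1$ moving steps with uniform weights. By (17)–(19) and Lemma 8, $I_t+J_t+E_t\le Cs$ throughout these moving steps. The gaps $G_t=\Phi(x^t)-\Phi_*$ therefore satisfy

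$$G_{t+1}\le G_t-s\sqrt{2\mu G_t}+C_1s^2$$

for an absolute constant $C_1$. Above $\bar G=(C_1+1)^2s^2/(2\mu)$, the gap decreases by at least $s^2$ per step. It thus reaches $[0,\bar G]$ during the run and afterwards stays below $\bar G+C_1s^2\le C\delta^2/\mu$. Averaging as in Appendix C.2 handles noise within $\Lambda^C$ rounds. □

### C.4 Proof of Theorem 4

**Parts (a) and (c).** Replace $f$ by $\tilde f=\sqrt{1+f}$, which the server can evaluate. Nonnegativity and smoothness give $\|\nabla f\|^2\le4f$, so $\|\nabla\tilde f\|\le1$. Almost everywhere,

$$\nabla^2\tilde f=\frac{\nabla^2f}{2\tilde f}-\frac{\nabla f\nabla f^\top}{4\tilde f^3},$$

and this matrix has norm at most 2. The new problem satisfies Assumptions 1–5 with $\zeta_f=0$, and its hyperobjective is $\tilde\Phi=\sqrt{1+\Phi}$.

Since $\theta_r^2\le\tau$, Theorem 2 gives $x'$ with $\|\nabla\tilde\Phi(x')\|\le C_2\theta_r$ and $\tilde\Phi(\hat x)\le\tilde\Phi(x')+C\tau$, where $C_2\ge1$ is absolute. The PL inequality implies

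$$\|\nabla\tilde\Phi\|^2\ge\frac{\mu\Phi}{2(1+\Phi)}.$$

If $4C_2^2\theta_r^2\le\mu$, it follows that $\Phi(x')\le4C_2^2\theta_r^2/\mu\le1$. Squaring the bound on $\tilde\Phi(\hat x)$ gives $\Phi(\hat x)\le C(\tau+\theta_r^2/\mu)$.

For (a), choose $r$ by (23). For (c), use the guessing rule with $r=4C_2^2/\mu$. The round counts follow as in Appendix C.3.

**Part (b).** Take the channel with $k=\lceil25r_K^2\rceil$ and the parameters (14). Set

$$f(y)=\tfrac12(y+Y)^2,\qquad Y=\sqrt{2\Delta}-0.03\vartheta\rho.$$

This loss does not depend on $\omega$. We have $\Phi=\frac12(Y+\vartheta V)^2$ and $\Phi(0)=\Delta$. Lemma 5(a) gives $\Phi_*=0$ and

$$\tfrac12\|\nabla\Phi\|^2=\vartheta^2\|\nabla V\|^2\,\Phi\ge\frac{\vartheta^2}{62500}\,\Phi.$$

By (15), Assumption 6 holds when $\theta_{r_K}^2\ge C\mu$.

On the event of Lemma 6, $V(\hat x)\ge-\rho$. Since $\vartheta\rho\le c_0\le1/3$ and $\Delta\ge1$,

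$$Y+\vartheta V(\hat x)\ge\sqrt{2\Delta}-1.03\vartheta\rho\ge\sqrt\Delta.$$

Hence $\Phi(\hat x)\ge\Delta/2$. □

### C.5 Proofs of the Auxiliary Lemmas

**Proof of Lemma 7.** The map $z\mapsto z-\frac12\nabla_yg(x,z)$ is a $\frac34$-contraction with fixed point $y^\star(x)$. Since $y^\star$ is 4-Lipschitz, the first inequality in (19) follows.

The exact honest mean of $p_i$ is

$$p=\nabla f(x,z+sv)+\int_0^1\nabla^2g(x,z+\alpha sv)\binom0v\,d\alpha.$$

Every evaluation point lies within $J_t+2s$ of $(x,y^\star(x))$. Assumptions 1 and 5 and Lemma 1 give

$$\left\|p-\binom{\nabla\Phi(x)+G(v-v^\star(x))}{H(v-v^\star(x))}\right\|\le4(J_t+2s).\tag{24}$$

Now $\|I-H/2\|\le3/4$, the projection is nonexpansive and fixes $v^\star(x)$, and $v^\star$ is $C$-Lipschitz. These facts and (24) give the second inequality in (19).

Equation (24) also gives $\varepsilon_t:=\|\hat p_x-\nabla\Phi(x^t)\|\le C(I_t+J_t+E_t+s)$. We have

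$$\big\langle\nabla\Phi(x^t),\hat p_x/\|\hat p_x\|\big\rangle\ge\|\nabla\Phi(x^t)\|-2\varepsilon_t,$$

including when $\hat p_x=0$. Smoothness of $\Phi$ now gives (20). □

**Proof of Lemma 8.** Put $Z=\Delta+4\|x\|$. Settle starts with $J_0\le Z$ and $I_0\le2$. During resting steps, (18) and (19) give

$$J_t\le(3/4)^tZ+100\tau,\qquad I_t\le C(t+1)(3/4)^tZ+C(\delta h_p+s).$$

Both transient terms are at most $C(7/8)^tZ$. After $\lceil8\log(Z/\tau)\rceil$ steps, they are at most $C\tau\le C\delta h_p$.

The segment between the two settled pairs has length at most $5Ts+C\tau\le CTs$. Each of its $T$ pieces thus has length at most $Cs$. By Lemma 2, each aggregated gradient is within $16\delta(\zeta_f+2\epsilon_0)+\epsilon_0\le Cs$ of $\nabla f$. Since $f$ is 2-smooth, each piece contributes error at most $Cs^2$, for a total of $C\gamma$.

Finally, $\|\nabla_yf\|\le1$ gives $|f(x,z)-\Phi(x)|\le C\tau\le C\gamma$, and the same bound holds at $(x',z')$. □
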